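# How Random Must a Randomized Telescope Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized telescope (RT) estimators minimize the limit of a sequence of increasingly costly losses by truncating the sequence at a random level in every gradient step. When a single limit is being estimated, the levels can be stratified and one random number can drive the whole computation. We ask whether the same holds for optimization, and show that it does not. For convex limits whose gradient increments decay as $n^{-p}$ with $p>3/2$, the best regret attainable with $B$ units of computation and $1\le b\le B$ bits of entropy has order $B^{-1/2}(B/b)^{1/(4p-2)}$. We also find the exact order for $1<p<3/2$ and for geometric decay. The rate $B^{-1/2}$ therefore needs $\Omega(B)$ random bits, and no deterministic algorithm improves on fixed truncation. The lower bound covers every algorithm when inner loops may be warm-started. For a fixed sequence of smooth losses, it covers every deterministic algorithm and every algorithm whose iterates respond to the terms it computes, including SGD with arbitrarily dependent levels. The bound is attained by *block RT* estimators, which share one delayed coin among many steps.

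## 1. Introduction

Objectives in meta-learning, sequence modeling and scientific computing are often accessible only through an inner loop, whose accuracy and cost both grow with its length. The problem is then

$$\min_\theta \mathcal L(\theta),\qquad \mathcal L(\theta)=\lim_{n\to\infty}\mathcal L_n(\theta),$$

where $\nabla\mathcal L_n$ costs $n$ units to evaluate. Beatson & Adams (2019) proposed running SGD with a truncation level drawn independently at each step. If $\mathcal L$ is convex and $\|\nabla\mathcal L_n-\nabla\mathcal L_{n-1}\|=O(n^{-p})$ with $p>3/2$, this has regret $O(B^{-1/2})$ after $B$ units of computation. The best fixed truncation guarantees only $O(B^{-(p-1)/(2p-1)})$.

The problem itself contains nothing random, so it is natural to ask how much of this gain is due to randomness. One might expect that it is enough to use each level with the right frequency. A periodic schedule or a randomly shifted low-discrepancy sequence would then do as well as independent draws.

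We show that the levels must also be unpredictable, and we determine what each bit of entropy is worth. For $p=2$, for example, the optimal regret has order $B^{-1/3}b^{-1/6}$. It moves from the rate of fixed truncation to the RT rate as $b$ grows from $1$ to $B$.

Section 2 recalls RT estimators and earlier work on saving random bits. Section 3 defines the model and discusses related work in optimization. Section 4 gives the lower bound. Section 5 introduces block RT estimators and derives the optimal trade-off. Section 6 discusses limitations. Pseudocode is in Appendix A and proofs are in Appendix B.

## 2. Randomized truncation with few random bits

### 2.1 Randomized telescope estimators

Write $G_n=\nabla\mathcal L_n$ and $\Delta_n=G_n-G_{n-1}$, with $\mathcal L_0=0$. An RT estimator draws a level $N\sim q$ and returns

$$\hat G=\sum_{n=1}^N W(n,N)\,\Delta_n .$$

The single-sample estimator RT-SS has $W(n,N)=\mathbb 1\{n=N\}/q(N)$. The Russian roulette estimator RT-RR has $W(n,N)=1/\sum_{m\ge n}q(m)$. At a fixed $\theta$, unbiasedness of an average of such estimators depends only on the marginal law of each level, so their joint law is free.

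### 2.2 A brief history of saving random bits

Randomized truncation goes back to von Neumann and Ulam. Its modern form (Rhee & Glynn, 2015) is closely related to multilevel Monte Carlo (Giles, 2008). Vihola (2018) showed that stratifying the levels preserves unbiasedness and can lower the variance. One such scheme, systematic sampling, uses a single uniform variable. For integration over classical smoothness classes, logarithmically many random bits suffice for the optimal Monte Carlo rate (Heinrich et al., 2004).

The situation changes when each task depends on earlier answers. Hoza & Klivans (2018) proved that answering $k$ adaptively chosen estimation problems, with one call to each estimator, takes $\Omega(k)$ additional random bits. Their adversary learns part of the seed in every round, and we use the same principle. Our setting adds two difficulties: the objective is a single convex function fixed before the seed is drawn, and the algorithm need not estimate any particular gradient.

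## 3. Optimizing limits with limited entropy

### 3.1 Loops, moves and seeds

Let $\mathcal K$ be the Euclidean unit ball in $\mathbb R^d$, $d\ge2$, and let $\Pi$ be the projection onto it. Fix numbers $\psi_n>0$, normalized so that $\sum_n\psi_n=1$, and put $\tau_n=\sum_{m>n}\psi_m$. Let $\mathcal L:\mathbb R^d\to\mathbb R$ be convex and $1$-Lipschitz. A *loop at* $\theta\in\mathcal K$ is a sequence of increments with

$$\|\Delta_n\|\le\psi_n,\qquad \sum_{n\ge1}\Delta_n\in\partial\mathcal L(\theta).$$

Its partial sums are denoted $G_n$.

In one *move*, an algorithm either *opens* a loop at a point of its choice and receives $\Delta_1$, or *advances* any loop opened earlier and receives its next increment. It makes at most $B$ moves and outputs $\hat\theta\in\mathcal K$. The moves and the output are Borel functions of the responses and of a discrete random *seed* with Shannon entropy at most $b$ bits. The regret is $R=\mathcal L(\hat\theta)-\min_{\mathcal K}\mathcal L$. Throughout,

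$$\beta=\min\{b+1,B\}.$$

We consider two kinds of instance. Both are fixed before the seed is drawn.

- In a **static** instance, $\Delta_n=\nabla\mathcal L_n(\theta)-\nabla\mathcal L_{n-1}(\theta)$, where $\mathcal L_n\to\mathcal L$ uniformly on $\mathcal K$ and all these functions are $C^\infty$. These instances lie within the convex setting of Beatson & Adams (2019).
- In a **warm** instance, a loop is determined when it is opened, and may depend on all moves made so far. This allows for inner solvers that are warm-started from earlier calls. Static instances are a special case.

Call an increment *new* at an opening if it is the deepest one yet received from its loop and it was received at or after the previous opening. An algorithm is **responsive** if the following hold for all sequences of responses.

**(R1)** Between consecutive openings, it advances older loops before newer ones.

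**(R2)** Each opened point depends on every new increment. Precisely, fix the seed, times $s<t$, a point $y$, and all responses but the $s$th. Then the values of the $s$th response for which move $t$ opens a loop at $y$, with that response new, form a Lebesgue-null set.

Projected SGD with RT-SS or RT-RR is responsive, with or without momentum, whatever the joint law of its levels. Indeed, it never returns to an old loop, it gives $\Delta_N$ a nonzero weight, and the preimage of a point under $\Pi$ lies in a ray.

### 3.2 Related work in optimization

Hu et al. (2021; 2024) analyze multilevel gradient methods under general trade-offs between bias, variance and cost. Van Dessel & Glineur (2024) optimize deterministic accuracy schedules for given first-order methods.

The closest recent work is Paing & Jacot (2026), who study smooth convex losses whose gradients cost $\delta^{-\gamma}$ at accuracy $\delta$. In our notation $\gamma=1/(p-1)$. They combine a deterministic base level with an independent coin for each finer level, show that this beats gradient descent at fixed accuracy, and prove that it is optimal for $\gamma>2$. None of these works limits the supply of randomness. We claim no novelty for the rates at unlimited $b$. Our contribution is the dependence on $b$, including the lower bound for all deterministic algorithms.

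Our proofs borrow several devices. Maxima of linear functions as hard instances are due to Nemirovski & Yudin (1983), and we hide their directions at random as in Woodworth & Srebro (2016). Using Ramsey's theorem to make an algorithm order-invariant goes back to Yao (1981). Losses that read the history of a run from its iterates appear in generalization lower bounds, such as that of Schliserman et al. (2024). Using an earlier iterate as the comparator for SGD is a technique of Shamir & Zhang (2013).

## 4. Lower bounds with limited entropy

**Theorem 4.1. Regret with limited entropy.** *Let $n,B\ge1$ be integers and let $b\ge0$. If $d$ is large enough in terms of $n,B,b,\psi$, then every algorithm has a warm instance on which*

$$\mathbb E R\ \ge\ \frac1{15}\left(\frac{B}{n(1-\tau_n)^2}+\frac{\beta}{\tau_n^2}\right)^{-1/2}.\tag{1}$$

*If the algorithm is deterministic or responsive, the instance can be taken static.*

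The two terms correspond to two ways of looking beyond level $n$, an action we call a *check*. If a loop will predictably be checked, the instance puts nothing useful beyond level $n$. The loop is then worth one ordinary subgradient, and there are at most $B/n$ such loops. In the other loops, the useful part of the gradient is a *key* of length about $\tau_n$, placed entirely beyond level $n$. An unexpected check finds the key and is worth $\tau_n^{-2}$ subgradients. The instance changes its key only when the probability of the run so far has halved, so the algorithm can collect only $O(b+1)$ keys.

The dimension in Theorem 4.1 comes from Ramsey's theorem and is very large. For SGD with RT estimators, linear dimension is enough.

**Theorem 4.2. Linear dimension for SGD.** *Consider the iteration*

$$\theta_1=0,\qquad\theta_{t+1}=\Pi\Big(\theta_t-\sum_{m\le N_t}W_{t,m}\Delta_m(\theta_t)\Big),$$

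*where the levels $N_t$ and weights $W_{t,m}\ge0$ are functions of the seed, $W_{t,N_t}>0$, and the output is a convex combination of the iterates. Then (1) holds on a static instance whenever $d\ge6B+2$.*

## 5. Block RT estimators

### 5.1 Sharing a coin among many steps

To save entropy, one can always unroll to a base level $n_0$ and randomize only the remainder, which has norm at most $\delta=\tau_{n_0}$. Going beyond $n_0$ with probability about $\delta^2$ keeps the variance bounded, and costs about $\delta^2\log(1/\delta)$ bits per step.

Block RT removes the logarithm. It takes a block of steps at the base level, and then flips one coin to decide whether to extend *all* loops of the block. The correction arrives late, but convexity keeps the iterates from drifting far in the meantime.

Fix $n_0\ge1$, $J\ge0$, and a power of two $T$. For $1\le j\le J$ put

$$n_j=2^jn_0,\qquad \phi_j=\tau_{n_{j-1}}-\tau_{n_j},\qquad w_j=\frac1{4j^2}+2^{j/2}\phi_j,\qquad q_j=2^{-j}w_j .$$

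Let $\ell$ be the largest power of two not exceeding $\min\{T,\delta^{-2}\}$. Let $\ell_j$ be the largest power of two not exceeding $\min\{\ell,w_jq_j/\phi_j^2\}$, noting that $w_jq_j/\phi_j^2\ge1$. Write $G^s_n$ for the partial sums of the loop opened at step $s$. The estimator at step $t$ is

$$\hat G_t=G^t_{n_0}+c_t,\qquad c_t=\sum_{j:\ \ell_j\mid t}\frac{\zeta_{t,j}}{q_j}\sum_{s=t-\ell_j+1}^{t}\big(G^s_{n_j}-G^s_{n_{j-1}}\big),\tag{2}$$

where the coins $\zeta_{t,j}\sim\mathrm{Bernoulli}(q_j)$ are independent. A small change to the law of the coins, described in the proof, turns bounds on expected cost and entropy into worst-case bounds.

**Theorem 5.1. Regret of block RT.** *Suppose $\sum_{j\le J}2^{j/2}\phi_j\le1/2$. There is a responsive algorithm that makes at most $8Tn_0$ moves, uses at most*

$$13+20T\delta^2+160\,T\sum_{j\le J}j^3\phi_j^2$$

*fair random bits (none if $J=0$), and has $\mathbb ER\le24/\sqrt T+12\tau_{n_J}$ on every warm instance.*

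### 5.2 The optimal trade-off

Let $\mathcal E(B,b)$ be the minimax expected regret over all algorithms and warm instances, with the supremum taken over $d$. Define $\mathcal E_{\rm st}(B,b)$ in the same way for static instances and algorithms that are responsive or deterministic.

**Theorem 5.2. Computation against entropy.** *If $\psi_n\propto n^{-p}$ with $p>1$ and $p\ne3/2$, then*

$$\mathcal E(B,b)\ \asymp\ \mathcal E_{\rm st}(B,b)\ \asymp\ \frac1{\sqrt B}\Big(\frac B\beta\Big)^{\frac1{4p-2}}+B^{1-p}.$$

*For $p=3/2$ the same holds when $\beta\le B/\log^4(2B)$. If $\psi_n\propto p^n$ with $0<p<1$, then*

$$\mathcal E(B,b)\ \asymp\ \mathcal E_{\rm st}(B,b)\ \asymp\ \sqrt{\frac{\log(2B/\beta)}{B}} .$$

*The implied constants depend only on $p$.*

At $b=0$ the upper bound is attained by fixed truncation, which is therefore optimal among deterministic algorithms. The two ends of the trade-off are as follows.

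| Decay of $\psi_n$ | Best deterministic regret | Best regret | Bits needed and sufficient for it |
|---|---|---|---|
| geometric | $\sqrt{\log B/B}$ | $B^{-1/2}$ | $\Theta(B)$ |
| $n^{-p}$, $p>3/2$ | $B^{-(p-1)/(2p-1)}$ | $B^{-1/2}$ | $\Theta(B)$ |
| $n^{-p}$, $1<p<3/2$ | $B^{-(p-1)/(2p-1)}$ | $B^{1-p}$ | $\Theta(B^{4(p-1)^2})$ |

A linear amount of entropy is needed however quickly the sequence converges.

**Corollary 5.3. The Monte Carlo rate needs a positive entropy rate.** *Suppose $\sum_n\sqrt n\,\psi_n<\infty$. Then $\mathcal E(B,b_B)=O(B^{-1/2})$ if and only if $\liminf b_B/B>0$. The same holds for $\mathcal E_{\rm st}$.*

In particular, driving all the levels with one random number loses the polynomial gain over fixed truncation.

**Corollary 5.4. Shifted sequences of levels.** *Let $\psi_n\propto n^{-p}$ with $p>1$. Fix any law $q$ and any real sequence $(x_t)$. Let $N_t$ be the quantile of $q$ at $U+x_t \bmod 1$, for a single uniform $U$. Run SGD as in Theorem 4.2 for $B$ moves, with RT-SS or RT-RR and any predetermined positive step sizes. On some static instance of dimension $6B+2$,*

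$$\mathbb ER\ \gtrsim\ B^{-\frac{p-1}{2p-1}}(\log 2B)^{-\frac1{4p-2}} .$$

## 6. Limitations and future work

**Unresponsive algorithms on static instances.** We do not know whether (1) holds on static instances for every randomized algorithm. An algorithm could use some checks only as tests, and so keep part of its seed out of its iterates.

**Additional structure.** Our algorithms see gradients and not loss values. In the hard instances only the limit is convex, and there is no bound on second derivatives. Stronger assumptions may reduce the need for randomness.

**The critical exponent.** For $p=3/2$ and $\beta>B/\log^4(2B)$, our bounds differ by a factor of at most $O(\log B)$.

**Pseudorandom generators.** The hard loss depends on the algorithm, and its description may be exponentially long in $b$. Our results do not rule out cryptographic generators for efficiently computable losses.

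## 7. Conclusion

We determined how the regret of optimizing a convex limit depends jointly on computation and entropy. Without randomness, fixed truncation is optimal. The rate $B^{-1/2}$ of randomized telescopes requires a constant amount of fresh entropy per step, and block RT estimators are optimal between these extremes.

## Appendix A. Algorithm pseudocode

**Algorithm 1: Optimization with block RT**

**Input:** $n_0,J,T$, and the resulting $n_j,q_j,\ell_j$ from Section 5.1.

1. Set $\theta_1=0$ and $\eta=1/\sqrt{13T}$.
2. For $t=1,\dots,T$:
   - Open loop $t$ at $\theta_t$.
   - Read the coins $\zeta_{t,j}$ for all $j$ with $\ell_j\mid t$.
   - Advance loops, oldest first, just far enough to evaluate $\hat G_t$ in (2).
   - Set $\theta_{t+1}=\Pi(\theta_t-\eta\hat G_t)$.
3. Return $\hat\theta=\frac1T\sum_{t\le T}\theta_t$.

## Appendix B. Proofs

### B.1 Proofs for Section 4

#### B.1.1 Theorem 4.1

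We use the finite Ramsey theorem (Ramsey, 1930): for all $B,c,h$ there is a $K$ such that every $c$-coloring of the $B$-subsets of $\{1,\dots,K\}$ has an $h$-element set whose $B$-subsets all have the same color.

Put $\tau=\tau_n$, $\sigma=1-\tau$, and

$$M=\Big\lfloor\frac{8B}{n+1}\Big\rfloor,\qquad k=\min\{\lfloor4b\rfloor+1,B\},\qquad\Lambda=\frac M{\sigma^2}+\frac k{\tau^2}.$$

Since $\Lambda\le8\big(B/(n\sigma^2)+\beta/\tau^2\big)$, it suffices to prove $\mathbb ER\ge\frac15\Lambda^{-1/2}$.

Let $\mu$ be the law of the seed, and let $\Xi$ be the set of seeds with probability at least $2^{-4b}$. Then $|\Xi|\le2^{4b}$. Markov's inequality for $\log_2(1/\mu(\xi))$ gives $\mu(\Xi)\ge3/4$. We pad each run to exactly $B$ moves by advancing its last loop, first opening a loop at $0$ if there is none.

Three parameters are chosen in order: a large integer $K$, a small $\rho>0$, and the dimension $d$. They depend only on $n,B,b,\psi$.

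**Step 1: a library of hidden directions.** Draw *library vectors* $e_1,\dots,e_K,v_1,\dots,v_k$ uniformly from the unit sphere. Draw *noise vectors* $z_{t,A,m}$, for $t,m\le B$ and $A\subseteq\Xi$, uniformly from the unit ball. All draws are independent. Set $e_0=v_0=0$.

A *piece* is a pair $(i,\kappa)$ of an index $0\le i\le K$ and a key $0\le\kappa\le k$. A loop with piece $(i,\kappa)$ and *tag* $(t,A)$ has first $B$ increments

$$\Delta_m=\tfrac12\psi_mu_m+\rho z_{t,A,m},\qquad u_m=\begin{cases}e_i,&m\le n,\\ v_\kappa,&m>n.\end{cases}\tag{3}$$

Later increments cannot be reached within the budget, and are chosen in Step 6.

A *history* is a seed in $\Xi$ together with a string of at most $B$ formal expressions of the form (3). Feed their values to the algorithm as responses. If it then opens a loop or produces its output, call the resulting point the *point of the history*. The number of histories is bounded independently of $d$.

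For a library vector $u$, let $V_u$ be the span of the other library vectors and of the points of all histories in which $u$ does not appear. Let $\tilde u$ be the projection of $u$ onto $V_u^\perp$. The space $V_u$ is independent of $u$, so $\mathbb E\|u-\tilde u\|^2=\mathbb E[\dim V_u]/d$. For large $d$, with positive probability $\|u-\tilde u\|\le\rho$ for every $u$. On this event:

**(a)** $\langle\tilde u,y\rangle=0$ if $y$ is the point of a history in which $u$ does not appear.

**(b)** For distinct library vectors $u,u'$, we have $\langle\tilde u,u'\rangle=0$, $|\langle u,u'\rangle|\le\rho$ and $\langle\tilde u,u\rangle\ge1-\rho^2$.

For a responsive algorithm, the following also holds almost surely.

**(c)** Two histories leading to openings have different points if one of them has a new increment whose noise vector occurs nowhere else in either history.

To see this, condition on everything except that noise vector and apply (R2). Fix a realization with these properties. Define the *slope* of a piece by

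$$a(i,\kappa)=\tfrac12(\sigma\tilde e_i+\tau\tilde v_\kappa),\qquad \tilde e_0=\tilde v_0=0,$$

and its *value* at $y$ by $\langle a(i,\kappa),y\rangle$.

**Step 2: scripts and order-invariance.** A *script* is a sequence $(i_t,\kappa_t,A_t)_{t\le B}$ with $1\le i_1<\dots<i_B\le K$, $0\le\kappa_t\le k$ and $A_t\subseteq\Xi$. A seed is run against a script as follows.

Suppose move $t$ opens a loop at $y$. The *available* pieces are $(0,1),\dots,(0,k)$, followed by those issued earlier, in order of issue.

- If some available piece has positive value at $y$, the loop gets the first available piece of largest value.
- Otherwise the piece $(i_t,\kappa_t)$ is *issued*, and the loop gets it.

In both cases the tag is $(t,A_t)$.

The *shape* of an advancing move is the time at which its loop was opened. The shape of an opening records which piece $(0,\kappa)$ its loop gets, or else the time at which its piece was issued. Move $t$ and its shape depend only on the seed and the script entries before $t$.

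Color each set $\{i_1<\dots<i_B\}$ with the following data, listed for every choice of $(\kappa_t,A_t)_{t\le B}$:

- the shapes of all moves of all seeds in $\Xi$;
- for each pair of seeds, the number of initial moves on which they agree, including the points opened.

The number of colors is bounded in terms of $B$ and $b$ alone. So if $K$ was chosen large enough, there is a set $\mathcal I$ of $(M+1)Bk+M$ indices whose $B$-subsets all have the same color.

**Step 3: predicting the checks.** Fix reference indices $i_1^*<\dots<i_B^*$ in $\mathcal I$. We build a labeled forest. A node $\nu=(t,A)$ of depth $t\le B$ is a class $A\subseteq\Xi$ of seeds that make the same first $t$ moves, and its mass is $\mu(\nu)=\mu(A)$. Once $\nu$ has a label $\kappa(\nu)$, its seeds use the script entry $(i_t^*,\kappa(\nu),A)$. The labels of a node and its ancestors thus determine its children.

A move *checks* a piece if it requests an increment of level greater than $n$ from a loop with that piece. By (a), the piece $(0,r)$ has value zero, and is not selected, until $v_r$ has appeared. So $v_r$ can first appear only when an issued piece with key $r$ is checked.

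We partition the nodes into paths called *phases*, each with a *rank*. Every node of depth one starts a phase of rank one. Suppose $\nu_1$ starts a phase of rank $r$, and its proper ancestors have labels less than $r$.

1. Tentatively label $\nu_1$ with $0$. If the current node has a child of mass greater than $\mu(\nu_1)/2$, move to that child, tentatively label it $0$, and repeat. The nodes visited form the phase.
2. Call a node of the phase *exposed* if it issues a piece that is checked by a later node of the same phase. Exposed nodes keep label $0$. Relabel the other nodes of the phase with $r$.
3. Every child of a node of the phase that is not itself in the phase starts a phase of rank $r+1$.

A node of rank $r$ has depth at least $r$, and mass between $2^{-4b}$ and $2^{1-r}$. Hence $r\le k$, and the labels are legal.

Relabeling changes no response within the phase, by induction along it. As long as $v_r$ has not appeared, (a) shows that a piece has the same value with key $r$ as with key $0$, so the same pieces are selected. A response could then change only at a check of a relabeled piece, and the phase contains no such check. The same induction gives:

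**(d)** At a node of rank $r$, the vector $v_r$ has not appeared in any response up to and including the response at that node.

Each exposed piece accounts for a different loop that receives at least $n+1$ moves within the phase. So at most a fraction $1/(n+1)$ of the nodes in a phase are exposed. Masses within a phase differ by a factor of at most two, and therefore

$$\sum_{\nu\text{ exposed}}\mu(\nu)\le\frac2{n+1}\sum_\nu\mu(\nu)\le\frac{2B}{n+1}.$$

By Markov's inequality, the seeds that meet more than $M$ exposed nodes have mass at most $1/4$. Let $\mathcal T$ be the set of nodes having at most $M$ exposed nodes among themselves and their ancestors. The seeds whose whole path lies in $\mathcal T$ have mass at least $1/2$.

**Step 4: sharing the exposed directions.** List $\mathcal I$ in increasing order as

$$\text{group }0,\ s_1,\ \text{group }1,\ s_2,\ \dots,\ s_M,\ \text{group }M.$$

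Group $h$ consists of $Bk$ indices $i(h,t,\kappa)$, with $1\le t\le B$ and $1\le\kappa\le k$, in lexicographic order of $(t,\kappa)$. Associate key $0$ with each $s_h$, and key $\kappa$ with $i(h,t,\kappa)$.

Consider $\nu\in\mathcal T$ of depth $t$, with $h$ exposed proper ancestors. Replace its reference index by $s_{h+1}$ if $\nu$ is exposed, and by $i(h,t,\kappa(\nu))$ otherwise. Each index is now used only with its associated key.

The new indices increase along each path in $\mathcal T$. A path of length $t$ with $h$ exposed nodes extends to a $B$-subset of $\mathcal I$ by appending $i(h,t',1)$ for $t<t'\le B$. This subset has the same color as the reference set. So the shapes of the moves, and the division of each node of $\mathcal T$ into children, are unchanged. In particular (d) still holds. From now on we use the new indices.

**Step 5: one convex loss for all seeds.** Let $F(y)$ be the largest value at $y$ among the pieces $(0,1),\dots,(0,k)$ and the pieces formed by an index in $\mathcal I$ with its associated key. This function is convex and $\frac12$-Lipschitz.

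Suppose a node of $\mathcal T$ with rank $r$ opens a loop at $y$. We claim that the selected slope lies in $\partial F(y)$. If an index $i$ has not yet been issued, (a) shows that its piece $(i,\kappa)$ has the same value as $(0,\kappa)$, which is zero when $\kappa=0$. So $F(y)$ is at most the larger of zero and the best available value. If that value is positive, the selected piece attains $F(y)$. Otherwise a piece is issued with key $0$ or $r$. By (a) and (d) it has value zero, so again it attains $F(y)$.

If a seed's whole path lies in $\mathcal T$ and ends with rank $r$, then $(0,r)$ has value zero at the output, by (a) and (d). Thus

$$\Pr\big(F(\hat\theta)\ge0\big)\ge\tfrac12.\tag{4}$$

Now put $y^\circ=\sigma^{-1}\sum_{h=1}^Me_{s_h}+\tau^{-1}\sum_{\kappa=1}^kv_\kappa$. Every piece of $F$ involves exactly one library vector from this sum. By (b), each has value at least $(1-\rho^2)/2$ at $y^\circ$, and $\|y^\circ\|^2\le(1+\rho(M+k))\Lambda$. Evaluating at $-y^\circ/\|y^\circ\|$ gives, for small $\rho$,

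$$\min_{\mathcal K}F\le-\tfrac25\Lambda^{-1/2}-2\rho.\tag{5}$$

**Step 6: completing the loops.** Take a loop of the form (3) and any $g$ within distance $\rho$ of its slope. Put

$$x=g-\tfrac12(\sigma e_i+\tau v_\kappa)-\rho\sum_{m\le B}z_{t,A,m},\qquad \Delta_m=\tfrac12\psi_mu_m+\frac{\psi_m}{\tau_B}\,x\quad(m>B).$$

Then $\sum_m\Delta_m=g$ and $\|x\|\le\rho(B+2)$. For small $\rho$, every increment satisfies $\|\Delta_m\|\le\frac34\psi_m$.

For the warm instance, take $\mathcal L=F$. Distinct nodes have distinct move sequences, so the instance can recognize a node of $\mathcal T$ from the moves. At such a node it supplies the loop above, with $g$ equal to the slope. At any other opening it supplies $\Delta_m=\psi_mg$ for an arbitrary subgradient $g$. By (4) and (5), $\mathbb ER\ge\frac15\Lambda^{-1/2}$.

**Step 7: distinct nodes open distinct points.** On static instances, a deterministic algorithm can reuse an earlier loop instead of opening a second one at the same point. We may therefore assume from the outset that it never repeats a point. Its forest is a single path, and the claim follows.

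Now let the algorithm be responsive, and let $\nu\ne\nu'$ be opening nodes of $\mathcal T$. If they have the same parent, or both have depth one, their points differ by definition. Otherwise let $\omega,\omega'$ be the openings that last precede them, where these exist. There are two cases.

- Suppose $\omega\ne\omega'$, or only one of them exists. After exchanging names if necessary, $\omega$ exists and is not a proper ancestor of $\nu'$. The deepest increment of the loop opened at $\omega$ is new at $\nu$, and its noise vector is absent from the history of $\nu'$.
- Suppose $\omega=\omega'$. If both paths advanced every loop to the same level, then (R1) would give $\nu$ and $\nu'$ the same parent. So one of them has a new increment that the other has not received.

In both cases (c) shows that the points differ.

**Step 8: smooth interpolation.** Let $y_j$ be the finitely many distinct points opened in $\mathcal T$, and let $a_j\in\partial F(y_j)$ be their slopes. The function $F_\rho(y)=F(y)+\rho\sqrt{1+\|y\|^2}$ is strictly convex, and has a subgradient $g_j$ at $y_j$ with $\|g_j-a_j\|\le\rho$. Put

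$$\lambda_j(y)=F_\rho(y_j)+\langle g_j,y-y_j\rangle .$$

The function $\max\{F,\max_j\lambda_j\}$ lies between $F$ and $F_\rho$. By strict convexity, it equals $\lambda_j$ near $y_j$. Convolve it with a symmetric $C^\infty$ probability density of sufficiently small support. The result $\mathcal L$ is convex and $C^\infty$, equals $\lambda_j$ near $y_j$, has $\|\nabla\mathcal L\|\le3/4$, and satisfies $F\le\mathcal L\le F+2\rho$ on $\mathcal K$.

Let $(\Delta^j_m)_m$ be the loop at $y_j$, completed as in Step 6 with $g=g_j$. Choose smooth cutoffs $\chi_j$ with values in $[0,1]$, equal to $1$ near $y_j$, and supported in disjoint balls on which $\mathcal L=\lambda_j$. Taking $\chi_j$ to be a slowly changing function of $\log\|y-y_j\|$, we can ensure that $\|y-y_j\|\,\|\nabla\chi_j(y)\|\le1/6$. Define $\mathcal L_0=0$ and

$$\mathcal L_m(y)-\mathcal L_{m-1}(y)=\psi_m\mathcal L(y)+\sum_j\chi_j(y)\,\langle\Delta^j_m-\psi_mg_j,\ y-y_j\rangle .$$

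On the support of $\chi_j$, the gradient of the right side is $(1-\chi_j)\psi_mg_j+\chi_j\Delta_m^j$ plus a term of norm at most $\frac32\psi_m\cdot\frac16$. Outside these supports it is $\psi_m\nabla\mathcal L$. So it has norm at most $\psi_m$ everywhere, and it equals $\Delta^j_m$ at $y_j$.

Since $\sum_m(\Delta^j_m-\psi_mg_j)=0$, the functions $\mathcal L_m$ and their gradients converge uniformly on $\mathcal K$ to $\mathcal L$ and its gradient. This static instance reproduces every response in $\mathcal T$, so (4) and (5) again give $\mathbb ER\ge\frac15\Lambda^{-1/2}$. ∎

#### B.1.2 Theorem 4.2

We modify the preceding proof. Take an orthonormal library $e_1,\dots,e_{B+M},v_1,\dots,v_k$, and set $\tilde u=u$. Draw the noise vectors uniformly from the unit disc of a plane orthogonal to the library. This needs at most $6B+2$ dimensions, since $M\le4B$ and $k\le B$.

Property (a) holds because the iterates lie in the span of the responses, and (b) is immediate. Property (c) holds because $W_{t,N_t}>0$ and a ray meets a plane in a null subset of that plane.

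The weights are nonnegative, so all library coordinates of all iterates are nonpositive. Hence every opening issues a piece. The iteration also commutes with orthogonal maps. The forest and the shapes are therefore the same for any assignment of indices that is injective along paths, and Ramsey's theorem is not needed.

In Step 4, give the $h$th exposed node on a path the index $B+h$, and give any other node of depth $t$ the index $t$. In Step 5, let $F$ be the maximum over the pieces $(B+h,0)$ for $1\le h\le M$ and $(t,\kappa)$ for $0\le t\le B$, $1\le\kappa\le k$. At an opened point all these pieces have nonpositive value, and the issued piece has value zero. Its slope is thus a subgradient. The proofs of (4) and (5), and Steps 6–8, are unchanged. ∎

### B.2 Proofs for Section 5

#### B.2.1 Theorem 5.1

We first analyze Algorithm 1 with independent coins. The hypothesis gives $\sum_jw_j\le\pi^2/24+1/2<1$. Also $\sum_j\phi_j\le\delta\le1$ and $\ell\delta^2\le1$. Let $\theta^*$ minimize $\mathcal L$ on $\mathcal K$, and put $R_s=\mathcal L(\theta_s)-\mathcal L(\theta^*)$. The point $\theta_t$ and the entire loops $1,\dots,t$ are determined by the coins before step $t$.

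**Second moment.** Conditionally on those coins, the mean of $c_t$ has norm at most $\gamma_t=\sum_{j:\ell_j\mid t}\ell_j\phi_j$. Its variance is at most $\sum_{j:\ell_j\mid t}\ell_j^2\phi_j^2/q_j$. Since $\gamma_t\le\ell\delta$ and $\sum_t\gamma_t\le T\delta$,

$$\sum_t\mathbb E\|\hat G_t\|^2\le\sum_t(1+\gamma_t)^2+T\sum_j\frac{\ell_j\phi_j^2}{q_j}\le4T+T\sum_jw_j\le5T.$$

Expanding $\|\theta_{t+1}-\theta^*\|^2\le\|\theta_t-\eta\hat G_t-\theta^*\|^2$ and summing gives

$$\mathbb E\sum_t\langle\hat G_t,\theta_t-\theta^*\rangle\le\frac1{2\eta}+\frac{5\eta T}2.\tag{6}$$

**Delay.** Taking conditional expectations on the left of (6) replaces each $\zeta_{t,j}/q_j$ by $1$. The difference $G^s_{n_j}-G^s_{n_{j-1}}$ then appears exactly once, at time $\ell_j\lceil s/\ell_j\rceil$. Put

$$d_s=\max\{\|\theta_t-\theta_s\|:\ s\le t\le\ell\lceil s/\ell\rceil\}.$$

Since $\ell_j$ divides $\ell$, the left side of (6) is at least

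$$\mathbb E\sum_s\big(\langle G^s_{n_J},\theta_s-\theta^*\rangle-\delta d_s\big)\ \ge\ \mathbb E\sum_s\big(R_s-2\tau_{n_J}-\delta d_s\big).\tag{7}$$

Let $g_t\in\partial\mathcal L(\theta_t)$ be the limit of loop $t$. Convexity gives $\langle g_t,\theta_s-\theta_t\rangle\le R_s$, and $\|\hat G_t-g_t\|\le\delta+\|c_t\|$. Hence

$$\|\theta_{t+1}-\theta_s\|\le\sqrt{\|\theta_t-\theta_s\|^2+2\eta R_s+\eta^2}+\eta(\delta+\|c_t\|).$$

Iterate this, using $\sqrt{(x+y)^2+z}\le\sqrt{x^2+z}+y$ for $x,y,z\ge0$. We obtain

$$d_s\le\sqrt{\ell(2\eta R_s+\eta^2)}+\eta\sum_t(\delta+\|c_t\|),$$

where $t$ ranges over the block of length $\ell$ containing $s$. Over that block, $\mathbb E\sum_t\|c_t\|\le\ell\delta$. Because $\ell\delta^2\le1$,

$$\mathbb E[\delta d_s]\le\mathbb E\sqrt{2\eta R_s+\eta^2}+2\eta\le\tfrac12\mathbb ER_s+4\eta.$$

Combining this with (6), (7) and convexity gives

$$\mathbb ER\le\frac1T\sum_s\mathbb ER_s\le\frac1{\eta T}+13\eta+4\tau_{n_J}\le\frac8{\sqrt T}+4\tau_{n_J}.$$

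**Cost and entropy.** Even if each extended loop is charged from its start, the number of moves is at most $\mathrm{cost}(\zeta)=Tn_0+\sum_{t,j}\zeta_{t,j}\ell_jn_j$. Its mean is $Tn_0(1+\sum_jw_j)\le2Tn_0$.

Since $q_j\ge2^{-j}/(4j^2)$, a coin of type $j$ has entropy at most $q_j\log_2(e/q_j)\le5jq_j$. There are $T/\ell_j$ such coins, and

$$\frac1{\ell_j}\le\frac1\ell+\frac{2\phi_j^2}{w_jq_j},\qquad\frac1\ell\le\frac1T+2\delta^2,\qquad\sum_jjq_j\le\frac12.$$

So the total entropy is at most $\bar H=3+5T\delta^2+40T\sum_jj^3\phi_j^2$.

**Worst-case bounds.** Let $P$ be the law of the coins, and put $r=\lceil4\bar H\rceil$. Let $S$ be the set of outcomes with $\mathrm{cost}(\zeta)\le8Tn_0$ and $P(\zeta)\ge2^{-r}$. Two applications of Markov's inequality give $P(S)\ge1/2$.

We can therefore map the $2^r$ strings of $r$ bits into $S$ so that each $\zeta$ receives at most $\lceil2^{r+1}P(\zeta)\rceil\le3\cdot2^rP(\zeta)$ strings. Generate the coins from $r$ fair bits through this map. Regret is nonnegative, so its expectation at most triples.

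Finally, (R1) holds by construction. Every new increment has a nonzero coefficient in $\hat G_t$, which gives (R2). ∎

#### B.2.2 Theorem 5.2

**Lower bounds.** We apply Theorem 4.1, noting that $1-\tau_n\ge\psi_1$.

For polynomial decay, $\tau_n\asymp n^{1-p}$. With $n=\lceil(B/\beta)^{1/(2p-1)}\rceil$, both terms in (1) are $O(B/n)$.

For geometric decay, $\tau_n=p^n$. With $n=1+\lfloor\log(B/\beta)/(4\log(1/p))\rfloor$, we have $\beta/\tau_n^2=O(\sqrt{B\beta})=O(B/n)$.

In both cases the regret is $\Omega(\sqrt{n/B})$.

The term $B^{1-p}$ comes from the usual two-point argument, as in Paing & Jacot (2026). Take the two static instances with $\Delta_m=0$ for $m\le B$ and $\Delta_m=\pm\psi_me$ for $m>B$, where $e$ is a unit vector. No algorithm can distinguish them, and the regrets of any output on the two instances average to $\tau_B$.

**Upper bounds.** For a large constant $c$ depending on $p$, let $n_0$ be the least integer satisfying

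$$n_0\ge c\cdot\begin{cases}\log(2B/\beta),&\text{geometric decay},\\ (B/\beta)^{1/(2p-1)},&p>3/2,\\ (B/\beta)^{1/2}+\log^2(2B),&p=3/2,\\ (B/\beta)^{1/(2p-1)}+B^{3-2p},&1<p<3/2.\end{cases}$$

It suffices to attain regret $O(\sqrt{n_0/B})$. If $8n_0>B$, outputting $0$ does so. Otherwise let $T$ be the largest power of two with $8Tn_0\le B$, and take $J=\log_2T$. Then $n_J\ge B/16$, and $\tau_{n_J}=O(\sqrt{n_0/B})$ in each case.

For polynomial decay, $\phi_j=O((2^jn_0)^{1-p})$. So $\sum_j2^{j/2}\phi_j$ is $O(n_0^{1-p})$ for $p>3/2$, is $O(n_0^{-1/2}\log 2B)$ for $p=3/2$, and is $O(n_0^{-1/2}B^{3/2-p})$ for $p<3/2$. For geometric decay, $\phi_j\le\delta^{2^{j-1}}$ and the sum is $O(\delta)$. In all cases it is at most $1/2$ when $c$ is large.

In all cases we also have $\sum_jj^3\phi_j^2=O(\delta^2)$, and $T\delta^2/\beta$ tends to zero uniformly as $c\to\infty$. So for large $c$, Theorem 5.1 uses at most $13+\beta/4$ bits. This is at most $b$ when $b\ge26$.

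If $b<26$, then $T\delta^2=O(1)$, and we take $J=0$ instead. This is fixed truncation. It uses no random bits and has regret $O(T^{-1/2}+\delta)=O(\sqrt{n_0/B})$. ∎

#### B.2.3 Corollary 5.3

Suppose $b_B/B\to0$ along a subsequence. Along it, Theorem 4.1 gives $\liminf\sqrt B\,\mathcal E(B,b_B)\ge(1-\tau_n)\sqrt n/15$ for every $n$. Hence $\sqrt B\,\mathcal E(B,b_B)$ is unbounded.

Conversely, suppose $b_B\ge\varepsilon B$ for large $B$. We have

$$\sum_j2^{j/2}\phi_j\le\sqrt{2/n_0}\,\sum_m\sqrt m\,\psi_m\le\tfrac12$$

for a large constant $n_0$, and then $\phi_j\le2^{-j/2}$. Choose $T$ and $J$ as in B.2.2. Theorem 5.1 uses $13+O(B/n_0)$ bits, which is at most $\varepsilon B$ once $n_0$ and $B$ are large. Its regret is $O(B^{-1/2})$, since $\tau_m=O(m^{-1/2})$. Both arguments apply equally to $\mathcal E_{\rm st}$. ∎

#### B.2.4 Corollary 5.4

A run of $B$ moves depends on $U$ only through $(\min\{N_t,B+1\})_{t\le B}$. As $U$ goes around the circle, each coordinate changes at most $B+1$ times. This vector therefore takes at most $B(B+1)$ values, and serves as a seed with entropy at most $2\log_2(B+1)$. Apply Theorem 4.2 with the choice of $n$ from B.2.2. ∎
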